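# The exact worst-case distance between truncated SVD and Tikhonov solutions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hansen bounded the distance from the truncated SVD (TSVD) solution $x_k$ to the nearest Tikhonov solution $x_\lambda$ with $\sigma_{k+1}\le\lambda\le\sigma_k$, for an error-free right-hand side with SVD coefficients $\sigma_i^\alpha$. For every matrix of full rank and the same range of $\lambda$, we find the worst-case distance exactly when the solution lies in an ellipsoid aligned with the singular vectors and the right-hand side has errors of bounded norm. A single $\lambda$, independent of the data, attains it. For semi-axes $\sigma_i^{\alpha-1}$, the ratio of this distance to the worst-case TSVD error is below one if $1\le\alpha\le2$, and it is unbounded over matrices and error levels if $\alpha>2$. We also treat random errors with equal variances, bounded densities and bounded eighth moments. On a prescribed parameter range, the smallest distance between the methods is comparable in mean square to the best Tikhonov error, at all error levels, if and only if a discrete Picard condition and a condition on the singular values both hold.

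AMS subject classification: 65F22, 65F20.

Keywords: Ill-posed problems, truncated SVD, Tikhonov regularization, discrete Picard condition, minimax theorem.

## 1. Introduction

We study the least squares problem

$$\min\|Ax-b\|_2,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge2, \tag{1}$$

where $A$ has full rank but may be very ill-conditioned, as happens when a first kind integral equation is discretized. Two standard ways of stabilizing (1) are the truncated singular value decomposition (TSVD) and Tikhonov regularization. Our subject is the distance between the solutions that they produce.

In [4], Hansen showed that the methods nearly agree when the singular values have a large gap. In [5, Theorem 3.2] he removed the need for a gap by assuming that the SVD coefficients of $b$ decay faster than the singular values; see also [6]. That theorem gives an upper bound, in the maximum norm of the SVD coordinates, for a one-parameter family of error-free right-hand sides.

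Later work has mostly concerned the errors of the methods. Their convergence rates are characterized by converse theorems [1,12]. Dhillon et al. [2] showed that the TSVD risk is at most four times the Tikhonov risk, and Kim et al. [8] compare truncation with all monotone filters in linear regression. These results do not determine the distance between the solutions. That distance was proposed as a parameter choice criterion by Hochstenbach, Reichel & Rodriguez [7], who pair the methods by equating their residual norms. It is also related to the quasi-optimality criterion [9,10,14], as we explain in Section 5.

We strengthen Hansen's theorem in three ways. First, we replace his bounds by an equality, valid in the 2-norm and for arbitrary decay profiles. Second, we allow errors in $b$ and again obtain the best constant. The errors turn out to lower, from $\alpha=3$ to $\alpha=2$, the largest exponent for which the distance is controlled by the worst-case TSVD error uniformly in $A$. Third, for a class of random errors we give necessary and sufficient conditions for a matching lower bound. The first two results rest on a change of parameter that makes the distance convex for every $A$ and $b$.

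Section 2 fixes the notation and proves the convexity. Section 3 treats exact data, Section 4 bounded errors and Section 5 random errors. Section 6 contains two examples. Errors in $A$ are not considered.

## 2. The two methods and their difference

Let $A=U\Sigma V^T=\sum_{i=1}^n\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_n>0$, and put $\xi_i=u_i^Tb/\sigma_i$. The least squares, TSVD and Tikhonov solutions are

$$x_o=\sum_{i=1}^n\xi_iv_i,\qquad x_k=\sum_{i=1}^k\xi_iv_i,\qquad x_\lambda=\sum_{i=1}^nf_i\xi_iv_i,\qquad f_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}. \tag{2}$$

For $1\le k<n$ we write $I_k=[\sigma_{k+1},\sigma_k]$ and $\omega=\sigma_{k+1}/\sigma_k$. As in [5], $x_k$ is compared with $x_\lambda$ for $\lambda\in I_k$. Define $g_i=\min\{f_i,1-f_i\}$. On $I_k$ we have $g_i=1-f_i$ for $i\le k$ and $g_i=f_i$ for $i>k$, so that

$$\|x_k-x_\lambda\|_2^2=\sum_{i=1}^ng_i(\lambda)^2\xi_i^2 . \tag{3}$$

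Hansen's theorem concerns the model $u_i^Tb=\sigma_i^\alpha$, $\alpha\ge0$. It states that

$$\delta_k(\alpha)\equiv\sigma_1^{1-\alpha}\min_{\lambda\in I_k}\|V^T(x_k-x_\lambda)\|_\infty\le(\sigma_{k+1}/\sigma_1)^{\min\{\alpha-1,2\}}, \tag{4a}$$

$$\rho_k(\alpha)\equiv\sigma_1^{-\alpha}\min_{\lambda\in I_k}\|U^TA(x_k-x_\lambda)\|_\infty\le(\sigma_{k+1}/\sigma_1)^{\min\{\alpha,2\}}. \tag{4b}$$

We use the minimax theorem in the following form [13]. Let $P$ and $Q$ be convex subsets of Euclidean spaces, with $P$ compact. If $F$ is continuous on $P\times Q$, concave in its first argument and convex in its second, then $\max_P\inf_QF=\inf_Q\max_PF$.

**Lemma 2.1.** *On $I_k$, every $g_i$ is a convex function of $\theta=\lambda^2/(\sigma_k^2+\lambda^2)$. Consequently, if $y_1,\dots,y_n$ are nonnegative, continuous and concave on a compact convex set $P$, then*

$$\max_{p\in P}\min_{\lambda\in I_k}\sum_ig_i^2\,y_i(p)=\min_{\lambda\in I_k}\max_{p\in P}\sum_ig_i^2\,y_i(p). \tag{5}$$

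*Proof.* With $r=\sigma_i^2/\sigma_k^2$ we have

$$1-f_i=\frac{\theta}{\theta+r(1-\theta)},\qquad \frac{d^2(1-f_i)}{d\theta^2}=\frac{2r(r-1)}{(\theta+r(1-\theta))^3}.$$

For $i\le k$ we have $r\ge1$, so $1-f_i$ is convex. For $i>k$ we have $r\le1$, so $f_i$ is convex. The square of a nonnegative convex function is convex, and the minimax theorem in the variables $(p,\theta)$ gives (5). □

Thus, in the worst case, nothing is gained by adapting $\lambda$ to the data. We apply the lemma to classes that are convex in the squared coefficients, a notion familiar from minimax estimation [3].

## 3. The similarity of the methods

Given positive weights $\varphi=(\varphi_1,\dots,\varphi_n)$, we measure the decay of the coefficients by $\|x_o\|_\varphi=(\sum_i\xi_i^2/\varphi_i^2)^{1/2}$. Define

$$M(p,q,r)=\frac{2pq}{p+q+\sqrt{(p-q)^2+4pq/r^2}}$$

and

$$\Delta_k(\varphi)=\max\left\{\max_{i\le k<j}M\Big(\varphi_i,\varphi_j,\frac{\sigma_j}{\sigma_i}\Big),\ \max_{i\le k}\frac{\varphi_i\sigma_{k+1}^2}{\sigma_i^2+\sigma_{k+1}^2},\ \max_{j>k}\frac{\varphi_j\sigma_j^2}{\sigma_j^2+\sigma_k^2}\right\}. \tag{6}$$

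**Theorem 3.1.** *For all positive weights $\varphi$ and $1\le k<n$,*

$$\max_{\|x_o\|_\varphi\le1}\ \min_{\lambda\in I_k}\|x_k-x_\lambda\|_2=\min_{\lambda\in I_k}\max_i g_i\varphi_i=\Delta_k(\varphi). \tag{7}$$

*The parameter given by*

$$\lambda^2=\max\Big\{\sigma_{k+1}^2,\ \max_{j>k}\sigma_j^2\big(\varphi_j/\Delta_k(\varphi)-1\big)\Big\} \tag{8}$$

*lies in $I_k$ and yields $\|x_k-x_\lambda\|_2\le\Delta_k(\varphi)\|x_o\|_\varphi$ for every $b$. If, moreover,*

$$\varphi_i/\sigma_i\ \text{is nondecreasing and}\ \sigma_i\varphi_i\ \text{is nonincreasing in } i, \tag{9}$$

*then $\Delta_k(\varphi)=M(\varphi_k,\varphi_{k+1},\omega)\le\frac12\min\{\varphi_k,\varphi_{k+1}\}$.*

*Proof.* The first equality in (7) is (5) with $P=\{p\ge0:\sum p_i\le1\}$ and $y_i=\varphi_i^2p_i$.

For the second, fix $t>0$ and let $\lambda$ range over $[0,\infty]$. For $i\le k$, the set where $(1-f_i)\varphi_i\le t$ is an interval $[0,c_i]$. For $j>k$, the set where $f_j\varphi_j\le t$ is $[a_j,\infty]$, with $a_j^2=\sigma_j^2\max\{\varphi_j/t-1,0\}$. These intervals have a common point in $I_k$ if and only if

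$$a_j\le c_i,\qquad \sigma_{k+1}\le c_i,\qquad a_j\le\sigma_k\qquad(i\le k<j).$$

The last two conditions say that $t$ is at least the last two entries of (6).

The first condition says that $t\ge t_{ij}$, where $t_{ij}$ is the value at which the increasing function $(1-f_i)\varphi_i$ meets the decreasing function $f_j\varphi_j$. At the crossing, $\varphi_i/t_{ij}-1=\sigma_i^2/\lambda^2$ and $\varphi_j/t_{ij}-1=\lambda^2/\sigma_j^2$. Hence

$$(\varphi_i/t_{ij}-1)(\varphi_j/t_{ij}-1)=\sigma_i^2/\sigma_j^2 .$$

Both factors are positive, so $1/t_{ij}$ is the larger root of this quadratic equation. This gives $t_{ij}=M(\varphi_i,\varphi_j,\sigma_j/\sigma_i)$ and proves (7). For $t=\Delta_k(\varphi)$, the smallest common point is (8).

Now assume (9). The function $h(\sigma)=\sigma/(\sigma^2+\lambda^2)$ increases for $\sigma\le\lambda$ and decreases for $\sigma\ge\lambda$, and

$$(1-f_i)\varphi_i=(\varphi_i/\sigma_i)\lambda^2h(\sigma_i),\qquad f_j\varphi_j=(\sigma_j\varphi_j)h(\sigma_j).$$

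On $I_k$, therefore, $\max_ig_i\varphi_i=\max\{g_k\varphi_k,\,g_{k+1}\varphi_{k+1}\}$. The same formulas give $g_k\varphi_k\le\varphi_{k+1}/2=g_{k+1}\varphi_{k+1}$ at $\lambda=\sigma_{k+1}$, and $g_{k+1}\varphi_{k+1}\le\varphi_k/2=g_k\varphi_k$ at $\lambda=\sigma_k$. So these two functions cross in $I_k$, and the minimum is their common value. The final inequality holds because $g_i\le\frac12$. □

**Remark.** The corresponding worst case for the residuals, that is, for $\|A(x_k-x_\lambda)\|_2$, is obtained by replacing $\varphi_i$ with $\sigma_i\varphi_i$ in (6). The balancing of an increasing and a decreasing term goes back to [4].

Hansen's two quantities can now be evaluated for every matrix.

**Corollary 3.2.** *For $\alpha\ge0$ we have $\delta_k(\alpha)=\sigma_1^{1-\alpha}\Delta_k\big((\sigma_i^{\alpha-1})_i\big)$ and $\rho_k(\alpha)=\delta_k(\alpha+1)$. For $0\le\alpha\le2$,*

$$\delta_k(\alpha)=(\sigma_{k+1}/\sigma_1)^{\alpha-1}M(\omega^{1-\alpha},1,\omega)\le\tfrac12(\sigma_{k+1}/\sigma_1)^{\alpha-1}.$$

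*Proof.* The maximum norms in (4a) and (4b) are $\max_ig_i\sigma_i^{\alpha-1}$ and $\max_ig_i\sigma_i^\alpha$. The weights $\sigma_i^{\alpha-1}$ satisfy (9) when $0\le\alpha\le2$. □

The remaining cases of (4) follow by taking $\lambda=\sigma_{k+1}$ in (7). Then $g_i\le\sigma_{k+1}^2/\sigma_i^2$ for $i\le k$, and hence

$$\Delta_k\big((\sigma_i^{s})_i\big)\le\sigma_1^s(\sigma_{k+1}/\sigma_1)^{\min\{s,2\}},\qquad s\ge0. \tag{10}$$

The discrete Picard condition is formulated in [5, Definition 3.3] through the inequalities

$$|\xi_{i+1}|\le\gamma|\xi_i|,\qquad i=1,\dots,n-1, \tag{11}$$

although the bounds there are proved only for the model. Lemma 2.1 also settles the worst case under (11).

**Corollary 3.3.** *Let $\gamma>0$. The largest value of $\min_{\lambda\in I_k}\|x_k-x_\lambda\|_2^2/\|x_o\|_2^2$ among all $x_o\ne0$ satisfying (11) is*

$$\min_{\lambda\in I_k}\ \max_{1\le l\le n}\ \frac{\sum_{i\le l}g_i^2\gamma^{2i}}{\sum_{i\le l}\gamma^{2i}} .$$

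*Proof.* Put $p_i=\xi_i^2/\|x_o\|_2^2$. Condition (11) says that $p_i\gamma^{-2i}$ is nonincreasing. The admissible $p$ thus form the convex hull of the vectors $(\gamma^2,\dots,\gamma^{2l},0,\dots,0)$, each normalized to have sum one. Apply (5) with $y_i=p_i$. □

## 4. Perturbation bounds

Let $\tilde x_k$ and $\tilde x_\lambda$ be the solutions (2) computed from $b+e$. We first prescribe the size of $e$.

**Theorem 4.1.** *Let $\varphi$ be positive weights, let $\varepsilon>0$, and put*

$$\varphi_i(t)=\left(\frac{\varphi_i^2}{t}+\frac{\varepsilon^2}{(1-t)\sigma_i^2}\right)^{1/2},\qquad 0<t<1 .$$

*Then*

$$\max_{\|x_o\|_\varphi\le1,\ \|e\|_2\le\varepsilon}\ \min_{\lambda\in I_k}\|\tilde x_k-\tilde x_\lambda\|_2=\inf_{0<t<1}\Delta_k(\varphi(t)),$$

*and the maximum and minimum on the left may be interchanged.*

*Proof.* The squared distance is $\sum g_i^2(\xi_i+u_i^Te/\sigma_i)^2$. Giving $\xi_i$ and $u_i^Te$ equal signs does not decrease it for any $\lambda$. We may therefore take $\xi_i=\varphi_i\sqrt{p_i}$ and $u_i^Te=\varepsilon\sqrt{q_i}$, where $p,q\ge0$ and $\sum p_i,\sum q_i\le1$. The functions

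$$y_i=\varphi_i^2p_i+2(\varepsilon\varphi_i/\sigma_i)\sqrt{p_iq_i}+\varepsilon^2q_i/\sigma_i^2$$

are concave in $(p,q)$, so Lemma 2.1 permits the interchange.

Fix $\lambda$, and let $G=\operatorname{diag}(g_i)$ and $\Phi=\operatorname{diag}(\varphi_i)$. The maximum over $x_o$ and $e$ equals

$$\max_{\|w\|_2,\|w'\|_2\le1}\|G(\Phi w+\varepsilon\Sigma^{-1}w')\|_2=\max_{\|z\|_2=1}\big(\|\Phi Gz\|_2+\varepsilon\|\Sigma^{-1}Gz\|_2\big).$$

For $a,c\ge0$ we have $(a+c)^2=\inf_t\{a^2/t+c^2/(1-t)\}$. With $\pi_i=z_i^2$, the square of the maximum is thus

$$\max_\pi\inf_t\sum_i\pi_ig_i^2\varphi_i(t)^2=\inf_t\max_ig_i^2\varphi_i(t)^2 .$$

Here the minimax theorem applies because the sum is linear in $\pi$ and convex in $t$. Now minimize over $\lambda$ and use (7). □

Combining two quadratic constraints through the parameter $t$ is a device of Melkman & Micchelli [11].

Next we let the error level vary. For $\alpha\ge1$, write $\|x_o\|_\alpha$ for the norm with weights $\varphi_i=\sigma_i^{\alpha-1}$. Let $c_k(\alpha)$ be the smallest constant such that

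$$\min_{\lambda\in I_k}\|\tilde x_k-\tilde x_\lambda\|_2\le c_k(\alpha)\left(\sigma_{k+1}^{2(\alpha-1)}\|x_o\|_\alpha^2+\frac{\|e\|_2^2}{\sigma_k^2}\right)^{1/2} \tag{12}$$

for all $b$ and $e$. The square root is the largest value of the TSVD error $\|\tilde x_k-x_o\|_2$ for given $\|x_o\|_\alpha$ and $\|e\|_2$. It is attained with $x_o$ parallel to $v_{k+1}$ and $e$ parallel to $u_k$.

**Theorem 4.2.** *Let $\alpha\ge1$ and $\psi_i=\big((\sigma_i/\sigma_{k+1})^{2(\alpha-1)}+(\sigma_k/\sigma_i)^2\big)^{1/2}$. Then $c_k(\alpha)=\Delta_k(\psi)$, and the bound (12) is achieved by one $\lambda$ that depends only on $A$, $k$ and $\alpha$. For $1\le\alpha\le2$,*

$$c_k(\alpha)=M\Big(\sqrt{1+\omega^{2-2\alpha}},\ \sqrt{1+\omega^{-2}},\ \omega\Big)\le c_k(2)=\frac{\sqrt{1+\omega^2}}{1+\omega}<1. \tag{13}$$

*For $1\le\alpha\le3$,*

$$\tfrac12\,\omega^{1-\alpha/2}\le c_k(\alpha)\le\sqrt2\,\omega^{1-\alpha/2}. \tag{14}$$

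*For every $\alpha>2$, $c_k(\alpha)\to\infty$ as $\omega\to0$.*

*Proof.* The left side of (12) depends only on the sums $\tilde\xi_i=\xi_i+u_i^Te/\sigma_i$. The minimum of $y^2/a^2+z^2/c^2$ for a given sum $y+z$ is $(y+z)^2/(a^2+c^2)$. Hence, for given $\tilde\xi$, the smallest value of the expression in parentheses is $\sum\tilde\xi_i^2/\psi_i^2$. The first two assertions now follow from Theorem 3.1.

For $1\le\alpha\le2$ the weights $\psi$ satisfy (9), which gives the first equality in (13). Further, $\psi_k\le\psi_{k+1}$, with equality at $\alpha=2$. As a crossing value, $M$ increases with its first argument, and $M(q,q,\omega)=q\omega/(1+\omega)$. This proves (13).

For (14), scale $A$ so that $\sigma_k=1$ and take $\lambda^2=\omega^{\alpha/2}$. Then $\lambda\in I_k$. For $i\le k<j$,

$$g_i\psi_i\le\frac{\lambda^2}{\sigma_i^2}\sqrt2\Big(\frac{\sigma_i}{\omega}\Big)^{\alpha-1}\le\sqrt2\,\omega^{1-\alpha/2},\qquad g_j\psi_j\le\frac{\sigma_j^2}{\lambda^2}\frac{\sqrt2}{\sigma_j}\le\sqrt2\,\omega^{1-\alpha/2}.$$

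At the same $\lambda$ we have $g_k\psi_k\ge\frac12\lambda^2\omega^{1-\alpha}$ and $g_{k+1}\psi_{k+1}\ge\frac12\omega/\lambda^2$. Both bounds equal $\frac12\omega^{1-\alpha/2}$. Since $g_k$ increases and $g_{k+1}$ decreases on $I_k$, no other $\lambda$ makes both terms smaller. This proves (14).

Finally, raising $\alpha$ above 3 does not decrease $\psi_k$ and leaves $\psi_{k+1}$ unchanged. The lower bound $\frac12\omega^{-1/2}$ therefore persists for $\alpha>3$. □

When $e=0$, (10) shows that (12) holds with constant one for all $1\le\alpha\le3$. With errors, a constant independent of $A$ exists only up to $\alpha=2$. Relative to the worst-case TSVD error, a large gap at $\sigma_k$ brings the methods together if $\alpha<2$ and separates them if $\alpha>2$. For matrices with ill-determined numerical rank, where $\omega$ is not small, (14) gives a moderate constant up to $\alpha=3$.

## 5. Characterization of the closest pair of solutions

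We now fix the right-hand side and ask how close the methods come to each other under random errors.

**Assumption 5.1.** *The error satisfies $u_i^Te=\eta\zeta_i$, where $\eta>0$ and the distribution of $\zeta$ does not depend on $\eta$. For some $L\ge1$:*

1. *$E\zeta_i=0$, $E\zeta_i^2=1$ and $E\zeta_i^8\le L^8$;*
2. *any $d\le9$ of the $\zeta_i$ have a joint density bounded by $L^d$.*

Gaussian white noise satisfies this with $L=2$. Independence is not required.

Fix a largest truncation parameter $N$, $1\le N<n$, and put $\Lambda=[\sigma_{N+1},\sigma_1]$. For $\lambda\in I_k$ let $D(\lambda)=\|\tilde x_k-\tilde x_\lambda\|_2$. By (3), this defines a continuous function on $\Lambda$. Let $\hat\lambda$ be its largest minimizer, let $\hat k$ be the smallest index with $\hat\lambda\in I_{\hat k}$, and put $\hat D=D(\hat\lambda)$. Define

$$B=\sum(1-f_i)^2\xi_i^2,\qquad W=\sum f_i^2\sigma_i^{-2},\qquad B_g=\sum g_i^2\xi_i^2,\qquad W_g=\sum g_i^2\sigma_i^{-2}.$$

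The best mean square error of Tikhonov regularization on $\Lambda$ is

$$R_*=\min_{\lambda\in\Lambda}E\|\tilde x_\lambda-x_o\|_2^2=\min_{\lambda\in\Lambda}(B+\eta^2W).$$

Since $ED^2=B_g+\eta^2W_g\le B+\eta^2W$, we always have $E\hat D^2\le R_*$. The reverse inequality depends on the following conditions.

**Definition 5.2.** *Let $w_i(\lambda)=\min\{\sigma_i/\lambda,\lambda/\sigma_i\}^4$. The averaged Picard condition and the spectral condition hold with constant $K$ if, respectively,*

$$\sum_{\sigma_i<\lambda}\xi_i^2\le K\sum_{i=1}^nw_i(\lambda)\xi_i^2\qquad\text{for all }\lambda\in\Lambda, \tag{15a}$$

$$\sum_{\sigma_i>\lambda}\sigma_i^{-2}\le K\sum_{i=1}^nw_i(\lambda)\sigma_i^{-2}\qquad\text{for all }\lambda\in\Lambda. \tag{15b}$$

Condition (15a) says that the coefficients decay fast enough for each tail to be dominated by the terms with $\sigma_i$ near $\lambda$. Because $w_i/4\le g_i^2\le w_i$, the conditions (15) imply

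$$B\le\kappa B_g,\qquad W\le\kappa W_g\qquad\text{on }\Lambda \tag{16}$$

with $\kappa=1+4K$. Conversely, (16) implies (15) with $K=4\kappa$.

**Remark.** Since $f_i(1-f_i)\le g_i\le2f_i(1-f_i)$, the distance $D$ is within a factor two of the quasi-optimality function. Conditions (15a) and (15b) are modelled on the regularity condition and the Muckenhoupt noise condition of that theory [9]. There the noise condition is imposed on the realized error, and it fails for typical random errors in severely ill-posed problems [10]. Condition (15b) involves only $A$ and allows exponential decay. Our summation over the possible positions of $\hat\lambda$ follows Bauer & Reiß [14], who treated spectral cut-off with a random solution.

Put $Z(\lambda)=\|\tilde x_\lambda-x_\lambda\|_2$, so that $EZ^2=\eta^2W$. We use three elementary facts.

* **Monotonicity.** $B$ is nondecreasing in $\lambda$, while $W$ and $Z$ are nonincreasing.
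* **Scaling.** If $\lambda$ changes by a factor $T\ge1$, then $f_i$, $1-f_i$ and $g_i$ change by at most a factor $T^2$. Hence $B$, $W$, $B_g$, $W_g$, $D^2$ and $Z^2$ change by at most a factor $T^4$.
* **Growth.** We have $\lambda f_i'=-2f_i(1-f_i)$, and both $2f_i(1-f_i)^2$ and $2f_i^2(1-f_i)$ are at least $g_i^2$. Hence

$$\lambda B'\ge2B_g,\qquad-\lambda W'\ge2W_g. \tag{17}$$

Below, $C$ denotes positive constants that depend only on $\kappa$ and $L$. The main step is to show that $D$ is rarely small by accident, even if only a few singular values lie near $\lambda$.

**Lemma 5.3.** *Let Assumption 5.1 hold, let $W\le\kappa W_g$ on $\Lambda$, and put $T=(16\kappa)^{17}$. For $\lambda\in\Lambda$,*

$$E\,D(\lambda)^{-1/2}\le C(\eta^2W(\lambda))^{-1/4}. \tag{18a}$$

*If also $T\lambda\le\sigma_1$, then*

$$E\,D(\lambda)^{-8}\le C(\eta^2W(\lambda))^{-4}. \tag{18b}$$

*Proof.* Write $D^2=\eta^2\sum a_iY_i^2$, where $a_i=g_i^2\sigma_i^{-2}$ and $Y_i=\zeta_i+u_i^Tb/\eta$. Let $(d,q)$ be $(1,\frac12)$ or $(9,8)$. For a set $S$ of $d$ indices, the density bound gives

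$$E\Big(\sum_{i\in S}Y_i^2\Big)^{-q/2}\le1+L^d\int_{y\in\mathbb R^d,\ \|y\|_2\le1}\|y\|_2^{-q}\,dy\le C.$$

Suppose that $0\le a_i'\le a_i$, $s=\sum a_i'>0$ and $\max a_i'\le s/d$. The vector $da'/s$ has entries in $[0,1]$ with sum $d$, so it is a convex combination of indicator vectors of such sets $S$. Jensen's inequality yields

$$ED^{-q}\le C(\eta^2s)^{-q/2}. \tag{19}$$

Taking $d=1$ and $a'=a$ proves (18a).

For (18b), we first show that

$$\mu^2W(\mu)\ge1/(16\kappa),\qquad\mu\in\Lambda. \tag{20}$$

Let $\sigma$ be the smallest singular value with $\sigma\ge\mu$, and put $\tau=\sum_{\sigma_i<\mu}\sigma_i^2$ and $\nu=\sigma(2\kappa)^{-1/4}$. Then

$$W(\mu)\ge\frac1{4\sigma^2},\qquad W(\mu)\ge\frac{\tau}{4\mu^4}. \tag{21}$$

If $\nu<\mu$, the first bound gives (20), since $\kappa\ge1$. Otherwise $\nu\in\Lambda$. The indices with $\sigma_i\ge\sigma$ contribute at most $(\nu/\sigma)^4W(\nu)\le\frac12W_g(\nu)$ to $W_g(\nu)$, and the others contribute at most $\tau/\nu^4$. Therefore

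$$\frac1{4\sigma^2}\le W(\nu)\le\kappa W_g(\nu)\le\frac{2\kappa\tau}{\nu^4}=\frac{4\kappa^2\tau}{\sigma^4}.$$

Thus $\tau\ge\sigma^2/(16\kappa^2)$, and multiplying the two bounds (21) gives (20).

We have $a_i(\mu)\le(\mu/\sigma_i)^4W(\mu)$ if $\sigma_i\ge\mu$, and $a_i(\mu)\le\sigma_i^2/\mu^4$ otherwise. By (20), in both cases

$$a_i(\mu)\le16\kappa^2\min\{\sigma_i/\mu,\mu/\sigma_i\}^2\,W_g(\mu),\qquad\mu\in\Lambda. \tag{22}$$

Let $S$ contain at most eight indices, and put $r=16\kappa$. The intervals $(\sigma_i/r,r\sigma_i)$, $i\in S$, have total logarithmic length at most $16\log r<\log T$. Some $\mu\in[\lambda,T\lambda]\subset\Lambda$ therefore lies outside all of them. For this $\mu$, (22) gives $\sum_{i\in S}a_i(\mu)\le\frac12W_g(\mu)$. By scaling,

$$\sum_{i\notin S}a_i(\lambda)\ge\tfrac12T^{-4}W_g(\mu)\ge\tfrac12T^{-8}W_g(\lambda).$$

In particular $n\ge9$. Let $S$ index the eight largest $a_i(\lambda)$, let $a_*$ be the ninth largest, and put $a_i'=\min\{a_i(\lambda),a_*\}$. Then $s\ge9a_*$ and $s\ge W(\lambda)/(2\kappa T^8)$. Now (19) with $d=9$ proves (18b). □

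**Theorem 5.4.** *Let Assumption 5.1 hold and let $x_o\ne0$.*

*(a) If (15a) and (15b) hold, there is a constant $C$, depending only on $K$ and $L$, such that for all $\eta>0$*

$$R_*/C\le E\hat D^2\le R_*, \tag{23}$$

$$E\|\tilde x_{\hat\lambda}-x_o\|_2^2+E\|\tilde x_{\hat k}-x_o\|_2^2\le CR_*. \tag{24}$$

*(b) If $R_*\le\Gamma E\hat D^2$ for all $\eta>0$, then (15a) and (15b) hold with a constant $K$ depending only on $\Gamma$.*

*Proof.* (a) We use (16). Multiplying $b$ and $\eta$ by a common factor, we may assume $R_*=1$. Since $g_i\le f_i$, the triangle inequality gives

$$B^{1/2}\le\kappa^{1/2}B_g^{1/2}\le\kappa^{1/2}(D+Z)\qquad\text{on }\Lambda. \tag{25}$$

Let $\Lambda_+$ and $\Lambda_-$ be the subintervals of $\Lambda$ on which $\eta^2W\le1/(32\kappa)$ and $\eta^2W\ge1/(32\kappa)$, respectively. If one is empty, the terms belonging to it are omitted below. Put $Z_+=Z(\min\Lambda_+)$. Then $Z\le Z_+$ on $\Lambda_+$, and $EZ_+^2\le1/(32\kappa)$.

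Put $\lambda_j=2^{-j}\max\Lambda_-$ for those $j\ge0$ for which this point lies in $\Lambda$. By (16) and (17),

$$s_j\equiv\eta^2W(\lambda_j)\ge4^{j/\kappa}/(32\kappa). \tag{26}$$

The events $F_j=\{\lambda_j/2<\hat\lambda\le\lambda_j\}$ cover $\{\hat\lambda\in\Lambda_-\}$. On $F_j$, scaling gives $D(\lambda_j)\le4\hat D$ and $Z(\hat\lambda)\le4Z(\lambda_j)$.

We first prove (23). If $\hat\lambda\in\Lambda_+$, then $B(\hat\lambda)\ge\frac12$ because $R_*=1$, and (25) gives $\hat D\ge(2\kappa)^{-1/2}-Z_+$. By Markov's inequality, $Z_+>(8\kappa)^{-1/2}$ with probability at most $\frac14$. For $0<t<(8\kappa)^{-1/2}$, (18a) therefore yields

$$\Pr(\hat D\le t)\le\tfrac14+\sum_j\Pr(D(\lambda_j)\le4t)\le\tfrac14+Ct^{1/2}\sum_js_j^{-1/4}.$$

By (26), this is at most $\frac12$ for some $t$ depending only on $\kappa$ and $L$. Thus $E\hat D^2\ge t^2/2$.

We turn to (24). Minkowski's inequality gives $EZ^8\le L^8(\eta^2W)^4$. Evaluating $D\le B^{1/2}+Z$ at a point where $R_*$ is attained, we obtain $E\hat D^8\le(1+L)^8$. If $T\lambda_j\le\sigma_1$, then (18b) and the Cauchy–Schwarz inequality give

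$$\Pr(F_j)\le E\big(4\hat D/D(\lambda_j)\big)^4\le Cs_j^{-2}.$$

If $T\lambda_j>\sigma_1$, then $s_j\le T^4\eta^2W(\sigma_1)\le T^4R_*=T^4$, and $\Pr(F_j)\le Cs_j^{-2}$ holds trivially. By Hölder's inequality and (26),

$$EZ(\hat\lambda)^2\le EZ_+^2+16L^2\sum_js_j\Pr(F_j)^{3/4}\le1+C\sum_js_j^{-1/2}\le C.$$

By (25), $\|\tilde x_{\hat\lambda}-x_o\|_2\le\kappa^{1/2}\hat D+(1+\kappa^{1/2})Z(\hat\lambda)$. The error of $\tilde x_{\hat k}$ is larger by at most $\hat D$. This proves (24).

(b) Note that $\Gamma\ge1$. Given $\lambda\in\Lambda$, choose $\eta^2=B_g(\lambda)/W_g(\lambda)$. Then $R_*\le\Gamma ED(\lambda)^2=2\Gamma B_g(\lambda)$, so some $\mu\in\Lambda$ satisfies

$$B(\mu)\le2\Gamma B_g(\lambda),\qquad W(\mu)\le2\Gamma W_g(\lambda). \tag{27}$$

Either $\mu\ge\lambda$ or $\mu\le\lambda$. Monotonicity thus shows that, at every point of $\Lambda$,

$$B\le2\Gamma B_g\quad\text{or}\quad W\le2\Gamma W_g. \tag{28}$$

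Put $Q=(3\Gamma)^\Gamma$, and suppose that $B(\lambda)>2\Gamma Q^8B_g(\lambda)$ for some $\lambda\in\Lambda$. By (27) and scaling, the corresponding $\mu$ satisfies $\mu<\lambda/Q$. Hence $[\lambda/Q,\lambda]\subset\Lambda$. On this interval, scaling gives $B>2\Gamma B_g$, so $W\le2\Gamma W_g$ by (28). Integrating (17), we find

$$W(\mu)\ge W(\lambda/Q)\ge Q^{1/\Gamma}W(\lambda)\ge3\Gamma W_g(\lambda),$$

which contradicts (27). Exchanging $B$ and $W$ and using $[\lambda,Q\lambda]$ shows in the same way that $W\le2\Gamma Q^8W_g$. So (16) holds with $\kappa=2\Gamma Q^8$. □

Under (15), the similarity of the methods and the attainable accuracy are thus the same quantity up to constants, and the closest pair of solutions reaches that accuracy without knowledge of $\eta$. The constants do not depend on $n$ or $N$, but unlike those of Sections 3 and 4 they are not sharp. The benchmark $R_*$ refers to Tikhonov regularization on $\Lambda$. For very smooth solutions, the best TSVD error can be smaller.

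## 6. Examples

The first example illustrates the threshold in Theorem 4.2. Let $A=\operatorname{diag}(1,\omega)$, $k=1$ and $b=(1,0)^T$. Without errors, the minimal distance is $\omega^2/(1+\omega^2)$. With $e=(0,\omega^{\alpha-1})^T$, every $\lambda\in[\omega,1]$ gives

$$\|\tilde x_k-\tilde x_\lambda\|_2^2=\Big(\frac{\lambda^2}{1+\lambda^2}\Big)^2+\Big(\frac{\omega^\alpha}{\omega^2+\lambda^2}\Big)^2\ge\frac14\Big(\lambda^4+\frac{\omega^{2\alpha}}{\lambda^4}\Big)\ge\frac{\omega^\alpha}2 .$$

The square root in (12) equals $\sqrt2\,\omega^{\alpha-1}$, so the ratio is at least $\frac12\omega^{1-\alpha/2}$. For $\alpha=3$, an error of norm $\omega^2$ raises the distance from below $\omega^2$ to at least $\omega^{3/2}/\sqrt2$.

The second example verifies (15) for the usual model problems. Suppose that $\sigma_{i+1}/\sigma_i$ is nondecreasing in $i$, as it is for polynomial and exponential decay. Put $\omega_0=\sigma_2/\sigma_1$ and take $N\le n/2$. For $k\le N$ and $\lambda\in I_k$,

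$$\sum_{i\le k}\sigma_i^{-2}=\sigma_k^{-2}\sum_{l=0}^{k-1}\frac{\sigma_k^2}{\sigma_{k-l}^2}\le\sigma_k^{-2}\sum_{l=0}^{k-1}\frac{\sigma_{k+1+l}^2}{\sigma_{k+1}^2}\le\omega_0^{-2}\sum_{j>k}w_j\sigma_j^{-2}.$$

Thus (15b) holds with $K=\omega_0^{-2}$. Condition (15a) holds in each of the following two cases.

* If (11) holds with $\gamma<1$, then $\sum_{i>k}\xi_i^2\le\xi_{k+1}^2/(1-\gamma^2)$ and $w_{k+1}\ge\omega_0^4$. We may take $K=\omega_0^{-4}/(1-\gamma^2)$.
* If $\sigma_i=i^{-a}$ and $|\xi_i|=i^{-\beta}$, with $a>0$ and $\beta>\frac12$, then $\sum_{i>k}\xi_i^2\le k^{1-2\beta}/(2\beta-1)$ and $\sum_{k<i\le2k}w_i\xi_i^2\ge2^{-4a-2\beta}k^{1-2\beta}$. We may take $K=2^{4a+2\beta}/(2\beta-1)$.

For $N\le n/2$, Theorem 5.4 therefore applies to Hansen's model $u_i^Tb=\sigma_i^\alpha$ with constants independent of $n$, for geometrically decaying singular values when $\alpha>1$, and for $\sigma_i=i^{-a}$ when $a(\alpha-1)>\frac12$. In both cases this is exactly the range in which $\|x_o\|_2$ stays bounded as $n\to\infty$.
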